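\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{myassump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\m}{\mathsf m}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\bf\LARGE Multiscale consensus+innovations under bursty heavy-tailed noises: Parametric rate and an entropy criterion}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study consensus+innovations estimation when the sensing and communication noises are heavy-tailed in duration as well as in amplitude. Each noise is a sum of bursts with independent random signs. The positions, lengths and waveforms of the bursts form a stationary ergodic pattern, and the mean number of bursts active at a time is finite. We assume no amplitude moments and no mixing rate, and different noises may be arbitrarily dependent. In this setting the known estimator with sample-wise nonlinearities can be arbitrarily slow. We develop an estimator that saturates the data at every dyadic time scale. For any prescribed $\gamma>0$, it attains the almost sure error $O(t^{-1/2+\gamma})$ with no knowledge of the noises. We then determine when the parametric rate is attainable. Let $\varepsilon_k$ be the mean number of active bursts with length in $(2^{k-1},2^k]$, and let $\cH=\sum_k\varepsilon_k\log(1+1/\varepsilon_k)$. If $\cH<\infty$, thresholds that depend only on $\{\varepsilon_k\}$ give the error $O(t^{-1/2})$ in probability and $O(\sqrt{\log\log t/t})$ almost surely. If, in addition, the noises share their burst intervals and signs and the pattern is totally ergodic, the error is asymptotically normal along a geometric sequence of times. Conversely, for all Poisson burst arrivals with $\cH=\infty$, there are waveforms under which no estimator, even a centralized one that knows the noise law, is $\sqrt t$-consistent.
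\end{abstract}

\section{Introduction}

We consider a network of agents that estimate a static parameter $\bth^\ast\in\R^M$ from noisy measurements while talking over noisy links. Our focus is on \emph{consensus+innovations} estimators~\cite{KMR}. In such an estimator, an agent transmits only its current estimate, and it corrects that estimate using what it hears and what it measures.

Interference in dense wireless networks is heavy-tailed, and it can reach sensors and receivers together. Reference~\cite{JVBSK} treats communication noise of infinite variance. Vukovic, Jakovetic, Bajovic and Kar~\cite{VJBK}, whose work is our starting point, allow both noises to have infinite variance and to be mutually correlated; see also~\cite{BJKV}. They pass each residual through a bounded odd nonlinearity. For symmetric noises they prove almost sure (a.s.) convergence, asymptotic normality at the rate $t^{-1/2}$, and a mean squared error (MSE) bound. Their noises are independent and identically distributed (i.i.d.) in time.

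Interference also has a second heavy tail. The activity periods of data sources often have finite mean and infinite variance~\cite{WTSW}, and such periods make interference long-range dependent~\cite{YP}. The standard models are renewal reward processes~\cite{TL} and Poisson streams of sessions~\cite{MRRS}. If the durations have tail index $p\in(1,2)$, a sum of $t$ samples fluctuates on the scale $t^{1/p}$, even when the samples are bounded. A nonlinearity that acts on one sample at a time does not remove this effect.

The literature on estimation under long memory likewise reports polynomially slower rates. Reference~\cite{Adenstedt} shows this for the best linear unbiased estimator of a mean, which is optimal when the noise is Gaussian. References~\cite{Beran,KS} show it for M-estimators under Gaussian and infinite-variance linear processes. For stochastic approximation, the recent work~\cite{CYOB} gives finite-time bounds under long-range dependent noise, with exponents that deteriorate as the memory grows. Concentration bounds under heavy-tailed Markovian noise are obtained in~\cite{AMZ,SCA}.

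This leaves three questions. 1) Do the guarantees of~\cite{VJBK} survive when the noise comes in long bursts? 2) If not, is the loss intrinsic, or can another distributed estimator avoid it? 3) Which property of the durations decides whether the rate $t^{-1/2}$ is attainable?

\textbf{Contributions}. We answer these questions for noises made of bursts with independent signs, a stationary ergodic pattern, and a finite mean number of active bursts. First, the a.s. error of the estimator of~\cite{VJBK} can decay arbitrarily slowly, even if the only change to its model is that the sign of one sensor's noise persists in time (Proposition~\ref{prop:fail}). Second, the polynomial loss is not intrinsic. A consensus+innovations estimator with a multiscale nonlinearity attains the a.s. error $O(t^{-1/2+\gamma})$, for any prescribed $\gamma>0$, under all such noises. Third, the deciding quantity is an entropy $\cH$ of the distribution of burst activity over dyadic scales. If $\cH<\infty$, then with suitable thresholds the estimator has the same rates, in probability and a.s., as the sample mean of i.i.d. Gaussian data (Theorem~\ref{th:as}). Under an additional assumption on the joint law of the noises, it is asymptotically normal at the ends of its stages (Theorem~\ref{th:clt}). One fixed choice of thresholds covers all durations $\tau$ for which $\tau(\log\log\tau)^2$ has an integrable tail, and hence every tail index $p>1$. If $\cH=\infty$ and the bursts arrive as a Poisson stream, the rate $t^{-1/2}$ is impossible for the worst-case waveforms (Theorem~\ref{th:lower}). For Poisson arrivals the criterion is therefore necessary and sufficient.

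Several ingredients have classical origins. Estimating a location as the root of a sum of saturated residuals goes back to Huber~\cite{Huber}. Robust operations are nested across scales in the remedian~\cite{RB} and in median pyramids~\cite{DY}. Scale-dependent thresholds are standard in multiscale testing~\cite{DS}. A cost of order $\varepsilon\log(1/\varepsilon)$ at a single scale is familiar from sparse normal means~\cite{DJHS}. To our knowledge, the parametric rate under long bursts of arbitrary shape and the entropy criterion are new even for a single sensor.

\textbf{Paper organization}. Section~\ref{sec:model} gives the model, and Section~\ref{sec:alg} gives the estimator. Section~\ref{sec:theory} proves the convergence rates, asymptotic normality and the lower bound. Section~\ref{sec:ex} contains analytical examples, and Section~\ref{sec:concl} concludes. The Appendix states the standard tools that we use.

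\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\one$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\Rightarrow$ for convergence in distribution. Intervals are intervals of integers. The \emph{level} of a length $\ell\ge1$ is $\lceil\log_2\ell\rceil$. The letters $c,C$ denote positive nonrandom constants that may change from line to line. An estimator is $\sqrt t$-\emph{consistent} if $\sqrt t$ times its error is bounded in probability.

\section{Problem model and basic assumptions}\label{sec:model}

There are $N$ agents. At time $t=0,1,\dots$, agent $i$ measures
\begin{equation}\label{eq:obs}
z_i^t=\mathbf h_i^\top\bth^\ast+n_i^t .
\end{equation}
It holds an estimate $\mathbf x_i^t\in\R^M$ and sends it to its set of neighbors $\Omega_i$. As in~\cite{VJBK}, what agent $i$ obtains from neighbor $j$ is the noisy difference $\mathbf x_i^t-\mathbf x_j^t+\boldsymbol\xi_{ij}^t$. Let $\mathbf L$ be the graph Laplacian, and let $\mathbf H\in\R^{N\times MN}$ be block diagonal with blocks $\mathbf h_i^\top$.

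\begin{myassump}\label{as:net}\textbf{Network model and observability:}
The graph is undirected, static and connected, and $\sum_i\mathbf h_i\mathbf h_i^\top$ is invertible.
\end{myassump}

A \emph{burst} is a pair $(I,f)$, where $I$ is a finite interval and the waveform $f:\mathbb Z\to\R$ vanishes outside $I$. By the \emph{scalar noises} we mean the sequences $\{n_i^t\}$ and the entries of the sequences $\{\boldsymbol\xi_{ij}^t\}$.

\begin{myassump}\label{as:noise}\textbf{Observation and communication noises:}
Each scalar noise $\{w^t\}$ can be written, possibly on a larger probability space, as
\begin{equation}\label{eq:burst}
w^t=\sum_\nu s_\nu f_\nu(t),
\end{equation}
where the following holds.
\begin{enumerate}
\item The \emph{pattern} $\{(I_\nu,f_\nu)\}$ is a random countable collection of bursts, stationary and ergodic under time shifts.
\item The mean number of bursts with $0\in I_\nu$ is finite.
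\item Given the pattern, the signs $s_\nu$ are independent and uniform on $\{-1,1\}$.
\end{enumerate}
\end{myassump}

Bursts may overlap, and their lengths and waveforms may depend on one another. Nothing is assumed about the joint law of different scalar noises.

Let $k_\nu$ be the level of $|I_\nu|$. The \emph{profile} of a scalar noise is the summable sequence
\[
\varepsilon_k=\E\,\#\{\nu:\ 0\in I_\nu,\ k_\nu=k\},\qquad k\ge0 .
\]
The profile of the network is the sum of the profiles of its scalar noises. The \emph{scale entropy} of a profile and its partial sums are
\begin{equation}\label{eq:H}
\cH=\sum_{k\ge0}\varepsilon_k\log\Big(1+\frac1{\varepsilon_k}\Big),\qquad
\cH_K=\sum_{k\le K}\varepsilon_k\log\Big(1+\frac1{\varepsilon_k}\Big),
\end{equation}
where terms with $\varepsilon_k=0$ are zero. The function $x\log(1+1/x)$ is increasing and subadditive. Hence the network has finite scale entropy exactly when each scalar noise does.

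\begin{remark}\label{rem:models}
Assumption~\ref{as:noise} includes the following models.

(a) \emph{Symmetric i.i.d. noise}, as in~\cite{VJBK}. Take one burst of length one at each time.

(b) \emph{Poisson bursts}. Let $\pi_\ell\ge0$ and $\sum_\ell\ell\pi_\ell<\infty$. Each interval of length $\ell$ independently carries a Poisson number of bursts with mean $\pi_\ell$. Their shapes are independent, with an arbitrary law for each $\ell$. An independent symmetric i.i.d. background, for instance an $\alpha$-stable one, may be added. Apart from the background, $\varepsilon_k$ is the sum of $\ell\pi_\ell$ over the lengths $\ell$ of level $k$.

(c) \emph{Stationary regenerative noise}, whose i.i.d. cycles have a law invariant under negation and a length $\tau$ with finite mean. Each cycle is a burst. The profile is the law of the level of the cycle that covers time zero, and $\cH<\infty$ means that this law has finite Shannon entropy.

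Infinitely many simultaneously active long bursts are excluded.
\end{remark}

\section{Proposed algorithm}\label{sec:alg}

The idea is to limit the influence of every interval of length $\ell$ to roughly $\sqrt\ell$. Let
\[
\chi(u)=u\ \text{ for }|u|\le1,\qquad \chi(u)=\sign(u)\,(2-1/|u|)\ \text{ for }|u|>1 .
\]
This function is odd, $|\chi|<2$, and its derivative $\chi'(u)=\min\{1,u^{-2}\}$ is positive and Lipschitz. Given positive numbers $\beta_k$, set
\[
B_k=(2^k\beta_k)^{1/2},\qquad \psi_k(u)=B_k\,\chi(u/B_k).
\]

Let $W$ be a window of $2^K$ consecutive times. Repeated halving divides $W$ into \emph{blocks}; a block of level $k$ has $2^k$ elements. For $y\in\R^W$ and a block $Q$ of level $k$, define recursively
\begin{equation}\label{eq:tree}
S_Q(y)=\begin{cases}y^t,&Q=\{t\},\\ \Psi_{Q'}(y)+\Psi_{Q''}(y),&Q\text{ has halves }Q',Q'',\end{cases}
\qquad \Psi_Q(y)=\psi_k(S_Q(y)).
\end{equation}
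The map $u\mapsto\Psi_W(y-u\one)$ is continuous and strictly decreasing. It is positive for $u<\min_ty^t$ and negative for $u>\max_ty^t$. Let $\m_W(y)$ be its unique zero, which can be found by bisection. Clearly,
\begin{equation}\label{eq:equiv}
\m_W(y+u\one)=\m_W(y)+u .
\end{equation}

The algorithm runs in stages $K=0,1,\dots$. Stage $K$ starts at time $t_K=r(2^K-1)$ and consists of $r$ consecutive windows of length $2^K$. The estimates stay fixed during a window and are transmitted at each time. At the end of a window $W$, agent $i$ replaces $\mathbf x_i$ by
\begin{equation}\label{eq:alg}
\mathbf x_i-b\sum_{j\in\Omega_i}\m_W\big((\mathbf x_i-\mathbf x_j+\boldsymbol\xi_{ij}^t)_{t\in W}\big)
+a\,\mathbf h_i\,\m_W\big((z_i^t-\mathbf h_i^\top\mathbf x_i)_{t\in W}\big),
\end{equation}
where $\m_W$ acts entrywise on vectors. The initial estimates are arbitrary. The communication load is that of~\cite{VJBK}, but each agent must store its data from the current window.

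\begin{myassump}\label{as:gain}\textbf{Gains:}
The constants $a,b>0$ and the integer $r\ge1$ are such that $\mathbf P=\mathbf I-b\,\mathbf L\otimes\mathbf I_M-a\mathbf H^\top\mathbf H$ satisfies $\|\mathbf P\|^r\le1/2$.
\end{myassump}

Such gains exist and do not depend on the noises. Indeed, the null space of $\mathbf L\otimes\mathbf I_M$ consists of the vectors $\one\otimes\mathbf v$, and $\mathbf H$ is injective on it by Assumption~\ref{as:net}. Thus $\|\mathbf P\|<1$ for small $a,b$, and it remains to take $r$ large.

\begin{myassump}\label{as:thr}\textbf{Thresholds:}
We have $\beta_k/2\le\beta_{k+1}\le2\beta_k$ for all $k$, and one of the following holds.
\begin{itemize}
\item[\rm(P)] $\beta_k=4^{\gamma k}$ for some $\gamma\in(0,1/2)$.
\item[\rm(E)] $\sum_k\varepsilon_k\beta_k<\infty$ for the network profile, and $\sum_ke^{-c\beta_k}<\infty$ for every $c>0$.
\end{itemize}
\end{myassump}

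The choice (P) needs no knowledge of the noises. The fixed choice $\beta_k=\log^2(k+3)$ satisfies (E) whenever $\sum_k\varepsilon_k\log^2(k+3)<\infty$. More generally, we have the following lemma.

\begin{lemma}\label{lem:thr}
If $\cH<\infty$, there are thresholds that depend only on the profile and satisfy Assumption~\ref{as:thr} with {\rm(E)}.
\end{lemma}

\begin{proof}
Let $l_k=\log(1+1/(\varepsilon_k+2^{-k}))$. Then $\sum_k\varepsilon_kl_k\le\cH$ and $\sum_ke^{-l_k}\le\sum_k(\varepsilon_k+2^{-k})<\infty$. Choose positive $A_k\to\infty$ so slowly that $g_k=A_kl_k$ satisfies $\sum_k\varepsilon_kg_k<\infty$. Then $\sum_ke^{-cg_k}<\infty$ for all $c>0$, and $g_\ast=\inf_kg_k>0$. Put $\beta_k=\inf_{j\ge0}2^{|k-j|}g_j$. Consecutive terms differ by a factor of at most two, and $\beta_k\le g_k$. Finally,
\[
\sum_ke^{-c\beta_k}\le\sum_je^{-cg_j}\sum_{d\in\mathbb Z}e^{-c(2^{|d|}-1)g_\ast}<\infty.\qedhere
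\]
\end{proof}

\section{Theoretical results}\label{sec:theory}

Subsection~\ref{ss:setup} reduces the analysis to one scalar noise on one window and proves the main deviation bound. Subsections~\ref{ss:as} and~\ref{ss:clt} establish the rates and asymptotic normality. Subsection~\ref{ss:lower} proves the lower bound.

\subsection{Setting up analysis}\label{ss:setup}

Stack the estimates in $\mathbf x^t$ and put $\mathbf e^t=\mathbf x^t-\one\otimes\bth^\ast$. By~\eqref{eq:equiv}, the update~\eqref{eq:alg} replaces $\mathbf e$ by
\begin{equation}\label{eq:lin}
\mathbf P\mathbf e+\boldsymbol\eta_W,\qquad
[\boldsymbol\eta_W]_i=-b\sum_{j\in\Omega_i}\m_W(\boldsymbol\xi_{ij})+a\,\mathbf h_i\,\m_W(n_i).
\end{equation}
The recursion is exactly linear, so it suffices to study $\m_W(w)$ for each scalar noise $w$.

Assumption~\ref{as:thr} makes $B_k$ nondecreasing and
\[
u_k:=B_k/2^{k+1}
\]
nonincreasing. Write $Q_k(t)$ for the block of level $k$ that contains $t\in W$. By the chain rule,
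\begin{equation}\label{eq:slope}
D_W(u):=2^{-K}\frac{d}{du}\Psi_W(w+u\one)=2^{-K}\sum_{t\in W}\prod_{k=0}^K\psi_k'\big(S_{Q_k(t)}(w+u\one)\big).
\end{equation}

\begin{lemma}\label{lem:infl}
Suppose that $y$ and $y'$ differ only on an interval of length at most $2^j$. If $Q$ has level $k\ge\max\{j,1\}$, then $|\Psi_Q(y)-\Psi_Q(y')|\le|S_Q(y)-S_Q(y')|\le8B_j$.
\end{lemma}

\begin{proof}
Every $\psi_k$ is $1$-Lipschitz and bounded by $2B_k$. Let $k>j$. The interval meets at most two blocks of level $j$. The output of each changes by at most $4B_j$, and the higher levels do not increase the total change. If $k=j$, use $|S_Q|\le4B_{k-1}\le4B_j$.
\end{proof}

Fix a scalar noise $w$, and let $\cG$ be the $\sigma$-algebra of its pattern. By stationarity, the mean total length of its bursts of level $k$ that start at a given time is at most $\varepsilon_k$. Their mean number $\lambda_k$ therefore satisfies
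\begin{equation}\label{eq:rate}
2^k\lambda_k\le2\varepsilon_k .
\end{equation}
Stage $K$ lies in $[0,2r2^K)$. Taking differences of partial sums, we see that the ergodic theorem applies to averages over the windows of stage $K$, as $K\to\infty$. Define
\[
V_k(t)=\sum\big\{B_{k_\nu}^2:\ k_\nu\le k,\ |\min I_\nu-t|\le2r2^k\big\},\qquad V_k=V_k(0).
\]
We use the convention $\exp(-c/0)=0$.

\begin{lemma}\label{lem:V}
Almost surely, $\sum_k\exp(-cB_k^2/V_k)<\infty$ for every $c>0$. Under {\rm(E)}, there is a constant $C_0$ such that, a.s., $V_k\le C_02^k$ for all large $k$.
\end{lemma}

\begin{proof}
Under (E), the sum of $B_{k_\nu}^2$ over the bursts that start at a given time has mean at most $2\sum_j\varepsilon_j\beta_j<\infty$, by~\eqref{eq:rate}. The ergodic theorem gives the second claim. The first follows because $B_k^2/V_k\ge\beta_k/C_0$ for large $k$. Under (P), \eqref{eq:rate} gives
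\[
\E\sum_k V_k/B_k^2\le10r\sum_k\sum_{j\le k}\varepsilon_j4^{-\gamma(k-j)}<\infty,
\]
and we use $e^{-c/x}\le x/c$.
\end{proof}

Next we show that a typical sample is not saturated at any high level. Call burst $\nu$ \emph{near} $t$ if the distance from $t$ to $I_\nu$ is at most $2^{k_\nu}$. For $q\ge1$, set $p_q(t)=1$ if some burst of level greater than $q$ is near $t$. Otherwise set
\[
p_q(t)=\min\Big\{1,\ 2\sum_{k>q}\exp\Big(-\frac{B_k^2}{128V_k(t)}\Big)\Big\}.
\]
The sequence $\{p_q(t)\}_t$ is stationary, ergodic and $\cG$-measurable.

\begin{lemma}\label{lem:clear}
Almost surely, $p_q(t)\to0$ as $q\to\infty$. Let $W$ be a window of stage $K>q$, and let $t\in W$. Let $\mathcal A_q(t)$ be the event that $|S_{Q_k(t)}(w)|\le B_k/2$ for all $q<k\le K$. Then:
\begin{enumerate}
\item If $p_q(t)<1$ and $q\le k\le K$, the block $Q_k(t)$ meets no burst of level greater than $k$.
\item $\PP(\mathcal A_q(t)^c\mid\cG)\le p_q(t)$.
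\item On $\mathcal A_q(t)$, for all $|u|\le u_K$, the factors with $k>q$ in the $t$-th term of~\eqref{eq:slope} equal one.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean number of bursts near $t$ is at most $\sum_k3\cdot2^k\lambda_k\le6\sum_k\varepsilon_k$. So there are a.s. finitely many, and Lemma~\ref{lem:V} gives $p_q(t)\to0$.

A burst of level greater than $k$ that meets $Q_k(t)$ is near $t$. This proves part 1.

For part 2, we may assume that $p_q(t)<1$. Fix $k>q$ and condition on $\cG$. Reversing all signs negates $w$ and hence $S_{Q_k(t)}(w)$, so this variable has mean zero. By part 1, every burst that meets $Q_k(t)$ is counted in $V_k(t)$. By Lemma~\ref{lem:infl}, reversing $s_\nu$ alone changes the variable by at most $8B_{k_\nu}$. The bounded differences inequality gives
\[
\PP\big(|S_{Q_k(t)}(w)|>B_k/2\mid\cG\big)\le2\exp\big(-B_k^2/(128V_k(t))\big).
\]
Summing over $k$ proves part 2.

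Adding $u\one$ changes $S_{Q_k(t)}$ by at most $2^k|u|\le2^ku_k=B_k/2$. Since $\psi_k'=1$ on $[-B_k,B_k]$, part 3 follows.
\end{proof}

Choose $q_0$ and $D_0$ such that the event
\[
\Big\{p_{q_0}(t)\le\tfrac12,\ \ \sum_\nu|f_\nu(t)|\le D_0\Big\}
\]
has probability greater than $1/2$. Call a window of stage $K>q_0$ \emph{regular} if this event holds for at least half of its times. Regularity is determined by $\cG$. By the ergodic theorem, a.s. all but finitely many windows are regular. By Lemma~\ref{lem:clear}, a regular window of stage $K$ meets only bursts of level at most $K$, and all of these are counted in $V_K$.

\begin{lemma}\label{lem:dev}
There are constants $c_0,c_1>0$ such that, for every regular window $W$ of stage $K$,
\begin{align}
\E[D_W(u)\mid\cG]&\ge c_0, &&|u|\le u_K,\label{eq:slopelow}\\
\PP\big(|\m_W(w)|>u\mid\cG\big)&\le2\exp\big(-c_14^Ku^2/V_K\big), &&0<u\le u_K.\label{eq:dev}
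\end{align}
\end{lemma}

\begin{proof}
Take one of the times $t$ that make $W$ regular, and consider its term in~\eqref{eq:slope}. The factor with $k=0$ is at least $\psi_0'(D_0+u_0)>0$. Each factor with $1\le k\le q_0$ is at least $1/16$, because $|S_{Q_k(t)}|\le4B_k$. By Lemma~\ref{lem:clear}, all remaining factors equal one with conditional probability at least $1/2$. All terms are positive, so~\eqref{eq:slopelow} holds with $c_0=16^{-q_0}\psi_0'(D_0+u_0)/4$.

We have $\E[\Psi_W(w)\mid\cG]=0$ by symmetry. Integrating~\eqref{eq:slopelow} gives $\E[\Psi_W(w-u\one)\mid\cG]\le-c_02^Ku$. The event $\m_W(w)>u$ is the event $\Psi_W(w-u\one)>0$. By Lemma~\ref{lem:infl} and the bounded differences inequality, its conditional probability is at most $\exp(-c_0^24^Ku^2/(32V_K))$. The other tail is the same by symmetry.
\end{proof}

\subsection{Almost sure convergence and rates}\label{ss:as}

\begin{theorem}[Convergence rates]\label{th:as}
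Let Assumptions~\ref{as:net}--\ref{as:thr} hold, and consider algorithm~\eqref{eq:alg}.
\begin{enumerate}
\item Under {\rm(P)}, $\|\mathbf e^t\|=O(t^{-1/2+\gamma})$ a.s.
\item Under {\rm(E)}, $\|\mathbf e^t\|=O(\sqrt{\log\log t/t})$ a.s. Moreover, there is $c>0$ such that
\[
\limsup_{t\to\infty}\PP\big(\sqrt t\,\|\mathbf e^t\|>y\big)\le2e^{-cy^2}\qquad\text{for all }y>0 .
\]
\end{enumerate}
In particular, if $\cH<\infty$, the conclusions of part 2 hold with thresholds that depend only on the profile.
\end{theorem}

The noise laws affect the constants in Theorem~\ref{th:as}, but not the rates. A burst of length $\ell$ and level $k$ adds an amount of order $\ell^2$ to the variance of an ordinary sum. It adds at most a constant times $\ell\beta_k$ to the variance of $\Psi_W$. This is why the second moment of the durations plays no role.

\begin{proof}(Proof of Theorem~\ref{th:as})
Fix a scalar noise $w$. Take $u=u_K$ in~\eqref{eq:dev}. The resulting bounds $2\exp(-c_1B_K^2/(4V_K))$ are summable by Lemma~\ref{lem:V}, and each stage has $r$ windows. The Borel--Cantelli lemma, applied conditionally on $\cG$, shows that a.s.
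\begin{equation}\label{eq:eventual}
|\m_W(w)|\le u_K\quad\text{for all but finitely many windows,}
\end{equation}
where $K$ is the stage of $W$. Under (P), $u_K=2^{(\gamma-1/2)K-1}$. Under (E), the right side of~\eqref{eq:dev} is eventually at most $2\exp(-c2^Ku^2)$. Taking $u=\min\{u_K,C(2^{-K}\log K)^{1/2}\}$ with $C$ large again gives summable bounds. Hence $|\m_W(w)|=O((2^{-K}\log K)^{1/2})$ a.s.

Let $\eta_k^\ast$ be the largest $\|\boldsymbol\eta_W\|$ in stage $k$. By~\eqref{eq:lin} and Assumption~\ref{as:gain}, $\|\mathbf e^{t_{k+1}}\|\le\frac12\|\mathbf e^{t_k}\|+r\eta_k^\ast$. Thus, for $t$ in stage $K$,
\begin{equation}\label{eq:conv}
\|\mathbf e^t\|\le2^{-K}\|\mathbf e^0\|+2r\sum_{k\le K}2^{k-K}\eta_k^\ast .
\end{equation}
There are finitely many scalar noises, and $t$ is of order $2^K$. Both a.s. rates follow by summing geometric series.

It remains to prove the tail bound. Put $\widetilde{\m}_W(w)=\m_W(w)$ if $W$ is regular, $V_K\le C_02^K$ and $|\m_W(w)|\le u_K$. Put $\widetilde{\m}_W(w)=0$ otherwise. By~\eqref{eq:dev},
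\begin{equation}\label{eq:subg}
\PP\big(2^{K/2}|\widetilde{\m}_W(w)|>y\big)\le2e^{-cy^2}\qquad\text{for all }W\text{ and all }y>0 .
\end{equation}
Almost surely, $\widetilde{\m}_W(w)=\m_W(w)$ for all but finitely many $W$. The exceptional windows contribute $O(2^{-K})$ to~\eqref{eq:conv}. Therefore $2^{K/2}\|\mathbf e^t\|$ is at most a term that vanishes a.s., plus a linear combination of the variables in~\eqref{eq:subg} whose weights sum to at most $C\sum_{k\le K}2^{(k-K)/2}$. The triangle inequality for the sub-Gaussian norm, which needs no independence, completes the proof.
\end{proof}

\begin{remark}\label{rem:mse}
No estimator has an analogous $O(1/t)$ guarantee for the MSE. Take one sensor, $M=1$, $h_1=1$, and Poisson bursts with constant waveform $1$. Let $\Lambda_t$ be the mean number of bursts that cover all of the first $t$ times. The data under $\theta$, given exactly one such burst with sign $+1$, have the same law as the data under $\theta+1$, given no such burst. Hence the MSE is at least $c\Lambda_t$ at one of these two parameters. For durations with a power tail of index $p\in(1,2)$, $\Lambda_t$ is of order $t^{1-p}$. Rare events thus keep the MSE large, although the error on almost every sample path decays as in Theorem~\ref{th:as}.
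\end{remark}

\subsection{Asymptotic normality}\label{ss:clt}

A joint limit law needs an assumption on the joint law of the noises.

\begin{myassump}\label{as:joint}\textbf{Common bursts:}
All scalar noises have representations~\eqref{eq:burst} with the same intervals and signs, each with its own (possibly zero) waveforms. The joint pattern is stationary and totally ergodic, that is, ergodic under every positive power of the time shift. The profile refers to these representations.
\end{myassump}

This holds for Poisson bursts with vector waveforms and a jointly symmetric background. It also holds for jointly symmetric regenerative noises with aperiodic cycle lengths.

\begin{theorem}[Asymptotic normality]\label{th:clt}
Let Assumptions~\ref{as:net}--\ref{as:joint} hold, with {\rm(E)}. There is a matrix $\boldsymbol\Sigma\succeq0$ such that $|W|^{1/2}\boldsymbol\eta_W\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ along the successive windows. As $K\to\infty$,
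\[
\sqrt{t_K}\,\big(\mathbf x^{t_K}-\one\otimes\bth^\ast\big)\Rightarrow\mathcal N(\mathbf 0,\mathbf S),\qquad
\mathbf S=2r\sum_{n\ge0}2^{\lfloor n/r\rfloor}\,\mathbf P^n\boldsymbol\Sigma\mathbf P^n .
\]
\end{theorem}

The dependence between sensing and communication noises enters through $\boldsymbol\Sigma$. The proof shows that the multiscale nonlinearity behaves like an oracle that deletes the long bursts.

\begin{proof}(Proof of Theorem~\ref{th:clt})
Let $\cG$ be generated by the joint pattern, and let $W$ denote a window of stage $K$.

\emph{Step 1: Deleting the long bursts.} Fix a scalar noise $w$ and $q\ge1$. Call a block of level $q$ \emph{retained} if it meets no burst of level greater than $q$. Let $F_{q,W}$ be the sum of $\Psi_Q(w)$ over the retained blocks $Q\subset W$, and let $R=\Psi_W(w)-F_{q,W}$. By symmetry, $\E[R\mid\cG]=0$.

Suppose that $W$ is regular and $K>q$, and reverse one sign $s_\nu$. By Lemma~\ref{lem:infl}, $\Psi_W$ changes by at most $8B_{k_\nu}$. The sum $F_{q,W}$ changes by at most $16B_{k_\nu}$ if $k_\nu\le q$, and it does not change otherwise. So $R$ changes by at most $24B_{k_\nu}$.

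Now suppose also that, for all $t\in I_\nu\cap W$, we have $p_q(t)<1$ and $\mathcal A_q(t)$ holds both before and after the reversal. Then every block of level $q$ that meets $I_\nu$ is retained, and every higher block that meets $I_\nu$ stays in the linear range of its nonlinearity. In this case $R$ does not change. The reversal preserves the law of the signs. Lemma~\ref{lem:clear} and the Efron--Stein inequality therefore give
\[
\E[R^2\mid\cG]\le144\sum_{\nu:\ I_\nu\cap W\ne\emptyset}B_{k_\nu}^2\min\Big\{1,\ 2\sum_{t\in I_\nu}p_q(t)\Big\}.
\]
All these bursts start in $[-2r2^K,2r2^K]$. By the ergodic theorem, a.s.,
\begin{equation}\label{eq:approx}
\limsup_{K\to\infty}2^{-K}\E[R^2\mid\cG]\le\delta_q:=576\,r\;\E\sum_{\nu:\ \min I_\nu=0}B_{k_\nu}^2\min\Big\{1,\ 2\sum_{t\in I_\nu}p_q(t)\Big\}.
\end{equation}
By (E), Lemma~\ref{lem:clear} and dominated convergence, $\delta_q\to0$.

\emph{Step 2: A central limit theorem for $\Psi_W$.} Stack $F_{q,W}$ and $\Psi_W(w)$ over all scalar noises, obtaining vectors $\mathbf F_{q,W}$ and $\boldsymbol\Psi_W$. Every window of a stage $K\ge q$ starts at a time congruent to $-r$ modulo $2^q$. So the blocks of level $q$ lie on one fixed grid.

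Given $\cG$, the contributions of these blocks to $\mathbf F_{q,W}$ are centered and uniformly bounded. They are $1$-dependent, because a burst of level at most $q$ cannot meet two nonadjacent blocks. Their conditional covariances at lags zero and one are bounded functions of the shifted pattern. The ergodic theorem for the shift by $2^q$ gives
\[
|W|^{-1}\operatorname{Cov}(\mathbf F_{q,W}\mid\cG)\to\boldsymbol\Gamma_q\quad\text{a.s.},
\]
with $\boldsymbol\Gamma_q$ nonrandom. Conditional covariances between distinct windows are $O(1)$. Apply the central limit theorem for $1$-dependent arrays to linear combinations, conditionally on $\cG$. For any fixed number of consecutive windows, the vectors $|W|^{-1/2}\mathbf F_{q,W}$ converge jointly to independent $\mathcal N(\mathbf 0,\boldsymbol\Gamma_q)$ vectors.

By~\eqref{eq:approx} and the triangle inequality in $L^2$, the sequence $(\mathbf v^\top\boldsymbol\Gamma_q\mathbf v)^{1/2}$ is Cauchy for each $\mathbf v$. So $\boldsymbol\Gamma_q$ has a limit $\boldsymbol\Gamma$. Using~\eqref{eq:approx} and Chebyshev's inequality, we let $q\to\infty$. The vectors $|W|^{-1/2}\boldsymbol\Psi_W$ then converge jointly to independent $\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ vectors.

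\emph{Step 3: The slope.} Let $D_{q,W}(u)$ be the right side of~\eqref{eq:slope} with the product restricted to $k\le q$. By Lemma~\ref{lem:clear},
\begin{equation}\label{eq:Dq}
\E\sup_{|u|\le u_K}|D_{q,W}(u)-D_W(u)|\le\E\,p_q(0),
\end{equation}
which tends to zero as $q\to\infty$. The function $D_{q,W}$ is Lipschitz in $u$, with a constant independent of $W$.

The process $w$ is a factor of the product of the pattern and an i.i.d. array of signs, so it is totally ergodic. The quantity $D_{q,W}(0)$ is an average, over blocks of level $q$, of one bounded function of $w$. It therefore converges a.s. to a constant $d_q$. These constants are nonincreasing in $q$, and $d_q\ge c_0$ by~\eqref{eq:slopelow}. Let $d>0$ be their limit.

By the mean value theorem, $\Psi_W(w)=|W|\,D_W(u^\ast)\,\m_W(w)$ for some $|u^\ast|\le|\m_W(w)|$. The proof of Theorem~\ref{th:as} shows that $u^\ast\to0$ and that eventually $|u^\ast|\le u_K$, a.s. Thus~\eqref{eq:Dq} gives $D_W(u^\ast)\to d$ in probability. Consequently,
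\[
|W|^{1/2}\m_W(w)-d^{-1}|W|^{-1/2}\Psi_W(w)\to0\quad\text{in probability.}
\]
By~\eqref{eq:lin} and Step 2, the vectors $|W|^{1/2}\boldsymbol\eta_W$ for consecutive windows converge jointly to independent centered Gaussian vectors with a common covariance $\boldsymbol\Sigma$.

\emph{Step 4: The recursion.} Number the windows before $t_K$ backwards as $W_0,W_1,\dots$. Then
\[
\mathbf e^{t_K}=\mathbf P^{rK}\mathbf e^0+\sum_{n<rK}\mathbf P^n\boldsymbol\eta_{W_n},\qquad
\frac{t_K}{|W_n|}\to2r\,2^{\lfloor n/r\rfloor}.
\]
Step 3 gives the limit of $\sqrt{t_K}$ times the terms with $n<rk$, for fixed $k$. As in the proof of Theorem~\ref{th:as}, $\sqrt{t_K}$ times the rest is bounded by a term that vanishes a.s. plus a variable of mean at most $C2^{-k/2}$. Letting $k\to\infty$ completes the proof.
\end{proof}

\subsection{Necessity of finite scale entropy}\label{ss:lower}

Fix any rates $\{\pi_\ell\}$ as in Remark~\ref{rem:models}(b), with profile $\{\varepsilon_k\}$. Put $\mu_k=\log(1+1/\varepsilon_k)$ whenever $\varepsilon_k>0$. Consider the noise
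\begin{equation}\label{eq:hard}
w^t=Z^t+\sum_{\nu:\ t\in I_\nu}s_\nu\big(\mu_{k_\nu}/|I_\nu|\big)^{1/2},
\end{equation}
where the bursts are Poisson with these rates and $\{Z^t\}$ is an independent i.i.d. standard normal sequence. Let $S_{\mathrm H}=\sum_i\|\mathbf h_i\|^2$.

\begin{theorem}[Lower bound]\label{th:lower}
Let the sensing noises be independent copies of~\eqref{eq:hard}. Let $\PP_{\bth}^T$ be the law of all measurements at the first $T$ times, and let $K=\lfloor\log_2T\rfloor$. If $\cH_K>0$, then
\begin{equation}\label{eq:tv}
\big\|\PP^T_{\bth}-\PP^T_{\bth'}\big\|_{\mathrm{TV}}\le2\,\|\bth-\bth'\|\,\big(S_{\mathrm H}T/\cH_K\big)^{1/2}.
\end{equation}
If $\cH=\infty$, then every sequence of possibly randomized estimators based on these measurements fails to be $\sqrt T$-consistent at Lebesgue-almost every $\bth^\ast$.
\end{theorem}

By the usual two-point argument, \eqref{eq:tv} forces a worst-case error of at least $\frac18(\cH_K/(S_{\mathrm H}T))^{1/2}$ with probability at least $1/4$. The estimator may know the noise law. The theorem covers every distributed algorithm whose link noises are independent of the sensing noises, because a fusion center can simulate it.

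The amplitudes in~\eqref{eq:hard} are small enough for the bursts to hide in the background. A shift of the data can then be imitated by a slight excess of positive bursts. The proof spreads this imitation over all scales and shows that the errors made at different scales are almost orthogonal.

\begin{proof}(Proof of Theorem~\ref{th:lower})
Write $w=(w^0,\dots,w^{T-1})$ and $\partial=\sum_{t=0}^{T-1}\partial_t$. We construct a random variable $U$ such that
\begin{equation}\label{eq:U}
\E[Ug(w)]=\E[\partial g(w)]\ \text{ for all }g\in C_c^1(\R^T),\qquad \E\,U^2\le14\,T/\cH_K .
\end{equation}

\emph{Step 1: Construction.} Let $\mathcal I$ be the set of intervals that meet $\{0,\dots,T-1\}$ and whose length $\ell$ satisfies $\ell\le2^K$ and $\pi_\ell>0$. It contains at most $2T$ intervals of each length. Fix $I\in\mathcal I$, of length $\ell$ and level $k$. Let $Y_I^+$ and $Y_I^-$ count the bursts on $I$ with each sign. All these counts are independent Poisson variables, and $\E Y_I^\pm=\pi_\ell/2$. Put
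\[
X_I=\ell^{-1/2}\sum_{t\in I}Z^t,\qquad R_I=\sqrt{\mu_k}\,X_I-e^{-\mu_k/2}\sinh(\sqrt{\mu_k}\,X_I).
\]
Let $v_I\in\R^T$ equal $(\mu_k/\ell)^{1/2}$ on $I$ and zero elsewhere. The Poisson identity, followed by the Gaussian shift formula (see the Appendix), gives
\[
\E[(Y_I^+-Y_I^-)g(w)]=\frac{\pi_\ell}2\,\E[g(w+v_I)-g(w-v_I)]
=\pi_\ell\,\E\big[g(w)\,e^{-\mu_k/2}\sinh(\sqrt{\mu_k}X_I)\big].
\]
Define $U_I=\sqrt{\mu_k\ell}\,(Y_I^+-Y_I^-+\pi_\ell R_I)$. By Gaussian integration by parts,
\[
\E[U_Ig(w)]=\pi_\ell\mu_k\sqrt\ell\;\E[X_Ig(w)]=\pi_\ell\mu_k\sum_{t\in I,\ 0\le t<T}\E[\partial_tg(w)].
\]
Each time belongs to exactly $\ell$ intervals of length $\ell$, and the sum of $\ell\pi_\ell\mu_k$ over $\ell\le2^K$ is $\cH_K$. Hence $U=\cH_K^{-1}\sum_{I\in\mathcal I}U_I$ satisfies the identity in~\eqref{eq:U}.

\emph{Step 2: Variance.} The Poisson and Gaussian parts of $\sum_IU_I$ are centered and independent. The Poisson part has variance $\sum_I\mu_k\ell\pi_\ell\le2T\cH_K$.

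For the Gaussian part, expand in Hermite polynomials. The linear term cancels, so
\[
R_I=-\sum_{n\ge3,\ n\text{ odd}}\frac{\mu_k^{n/2}}{n!}\,\mathrm{He}_n(X_I).
\]
Let $I'$ have length $\ell'$ and level $k'$. The correlation of $X_I$ and $X_{I'}$ is $\rho=|I\cap I'|/\sqrt{\ell\ell'}\in[0,1]$. By the Cauchy--Schwarz inequality and $e^{\mu_k}-1=1/\varepsilon_k$,
\[
\E[R_IR_{I'}]=\sum_{n\ge3,\ n\text{ odd}}\frac{(\mu_k\mu_{k'})^{n/2}\rho^n}{n!}\le\frac{\rho^3}{\sqrt{\varepsilon_k\varepsilon_{k'}}}.
\]
We have $\rho^2\le\min\{\ell,\ell'\}/\max\{\ell,\ell'\}\le2^{1-|k-k'|}$. For fixed $I$, the sum of $|I\cap I'|$ over all $I'$ of length $\ell'$ is $\ell\ell'$. Thus, summing over the pairs in $\mathcal I$ with given lengths,
\[
\sum_{|I|=\ell,\ |I'|=\ell'}\sqrt{\ell\ell'}\,\rho^3=\sum_{|I|=\ell,\ |I'|=\ell'}|I\cap I'|\,\rho^2\le4T\,\ell\ell'\,2^{-|k-k'|}.
\]
Multiply by $\pi_\ell\pi_{\ell'}(\mu_k\mu_{k'})^{1/2}(\varepsilon_k\varepsilon_{k'})^{-1/2}$ and sum over the lengths. The variance of the Gaussian part is at most
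\[
4T\sum_{k,k'\le K}\sqrt{\varepsilon_k\mu_k}\,\sqrt{\varepsilon_{k'}\mu_{k'}}\;2^{-|k-k'|}\le12\,T\,\cH_K,
\]
because $\sum_{d\in\mathbb Z}2^{-|d|}=3$. This proves~\eqref{eq:U}.

\emph{Step 3: Total variation.} The vector $w$ has a smooth positive density $p$, because of its Gaussian component. By~\eqref{eq:U}, $\E[U\mid w]=-(\partial p/p)(w)$. Hence
\[
J:=\int(\partial p)^2/p\le14\,T/\cH_K,\qquad
\big\|\sqrt{p(\cdot-u\one)}-\sqrt p\big\|_{L^2}^2\le u^2J/4 .
\]
The squared $L^2$ distance between root densities is subadditive over independent sensors, and its square root bounds the total variation distance. Taking $u=\mathbf h_i^\top(\bth-\bth')$ for sensor $i$ gives~\eqref{eq:tv}.

\emph{Step 4: Infinite entropy.} Let $\cH=\infty$. Fix estimators $\widehat{\bth}_T$, a unit vector $\mathbf v$, and integers $A,n\ge1$. Put $\phi_T(\bth)=\PP_{\bth}^T(\|\widehat{\bth}_T-\bth\|\le A/\sqrt T)$. The balls of radius $A/\sqrt T$ around the points $\bth+3lA\mathbf v/\sqrt T$, $0\le l<n$, are disjoint. By~\eqref{eq:tv},
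\[
\sum_{l<n}\phi_T\big(\bth+3lA\mathbf v/\sqrt T\big)\le1+o(1),
\]
uniformly in $\bth$. Integrating over a bounded cube $\Theta$ gives $\limsup_T\int_\Theta\phi_T\le\operatorname{vol}(\Theta)/n$. As $n$ is arbitrary, the integral tends to zero. By Fatou's lemma, for almost every $\bth$ we have $\liminf_T\phi_T(\bth)=0$ for all $A$. This rules out $\sqrt T$-consistency at $\bth$.
\end{proof}

Lemma~\ref{lem:thr} and Theorems~\ref{th:as} and~\ref{th:lower} give the following criterion.

\begin{corollary}[Entropy criterion]\label{cor:iff}
Let Assumption~\ref{as:net} hold, and fix rates with $\sum_\ell\ell\pi_\ell<\infty$. Consider all noise laws under which every scalar noise is as in Remark~\ref{rem:models}(b), with these rates and arbitrary waveforms and background. An estimator that is $\sqrt t$-consistent for every $\bth^\ast$ and every such law exists if and only if $\cH<\infty$. In that case algorithm~\eqref{eq:alg}, with the gains of Assumption~\ref{as:gain} and the thresholds of Lemma~\ref{lem:thr}, is one.
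\end{corollary}

\section{Analytical examples}\label{sec:ex}

\textbf{Example 1: Sample-wise nonlinearities.} The estimator of~\cite{VJBK} is
\begin{equation}\label{eq:old}
\mathbf x_i^{t+1}=\mathbf x_i^t-\alpha_t\Big(\frac ba\sum_{j\in\Omega_i}\Psi_{\mathrm c}(\mathbf x_i^t-\mathbf x_j^t+\boldsymbol\xi_{ij}^t)-\mathbf h_i\Psi_{\mathrm o}(z_i^t-\mathbf h_i^\top\mathbf x_i^t)\Big).
\end{equation}
Here $a,b>0$, $\alpha_t=a/(t+1)^\delta$ and $\delta\in(1/2,1]$. The functions $\Psi_{\mathrm c},\Psi_{\mathrm o}$ act entrywise. They are bounded, odd, nondecreasing, and positive on $(0,\infty)$.

Let $\mathbf h_1\ne\mathbf 0$. Start with mutually independent i.i.d. scalar noises, with one symmetric density for the sensors and one for the links. Take an independent stationary renewal process with interval length $\tau$, and give its intervals independent uniform signs $s_\nu$. On the $\nu$-th interval, replace $n_1^t$ by $s_\nu|n_1^t|$. The joint law of the noises at each fixed time is unchanged.

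\begin{proposition}\label{prop:fail}
Let $\mathbf e^t$ be the error of~\eqref{eq:old} under these noises.
\begin{enumerate}
\item If $\PP(\tau>x)\sim Cx^{-p}$ with $1<p<2$, then $\limsup_t t^{1-1/p}\|\mathbf e^t\|>0$ a.s.
\item For every positive sequence $\rho_t\downarrow0$, there is a law of $\tau$ with finite mean and $\cH<\infty$ such that $\limsup_t\|\mathbf e^t\|/\rho_t=\infty$ a.s.
\end{enumerate}
\end{proposition}

In both cases $\cH<\infty$, so algorithm~\eqref{eq:alg} attains the a.s. error $O(\sqrt{\log\log t/t})$.

\begin{proof}
Condition on the renewal intervals and their signs, and put $Y^t=\mathbf h_1^\top\sum_i\mathbf e_i^t$. We have $|Y^{t+1}-Y^t|\le C\alpha_t$. Consider the conditional mean of $(Y^{t+1}-Y^t)/\alpha_t$ given the past. The consensus terms cancel in pairs, because $u\mapsto\E\Psi_{\mathrm c}(u+\xi)$ is odd. As $\mathbf e^t\to\mathbf 0$, dominated convergence shows that the innovation terms with $i\ne1$ tend to zero, and that the term of agent 1 tends to $s_\nu\|\mathbf h_1\|^2\,\E\Psi_{\mathrm o}(|n_1^t|)$. So there are $c_2,c_3>0$ such that $s_\nu$ times this conditional mean is at least $2c_2$ whenever $\|\mathbf e^t\|\le c_3$.

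Let $[t,t+\ell)$ lie inside one renewal interval, with $\ell\le t$, and let $A$ be the sum of the step sizes over it. These step sizes differ by a factor of at most two, and $A\ge a\ell/(2t)$. By Azuma's inequality, the martingale part of $Y^{t+\ell}-Y^t$ is at most $c_2A$ in absolute value, except with probability $2e^{-c\ell}$. When it is that small, either the error exceeds $c_3$ somewhere in the interval, or $|Y^{t+\ell}-Y^t|\ge c_2A$. In both cases,
\begin{equation}\label{eq:push}
\max_{t\le u\le2t}\|\mathbf e^u\|\ge c\,\ell/t .
\end{equation}

The $n$-th renewal interval starts at a time asymptotic to $n\E\tau$. In part 1, $\sum_n\PP(\tau\ge n^{1/p})=\infty$. So for infinitely many $n$, the $n$-th interval has length at least $\ell_n=\lceil n^{1/p}\rceil$. Since $\sum_ne^{-c\ell_n}<\infty$, inequality~\eqref{eq:push} with $\ell=\ell_n$ holds for all but finitely many of them. This proves part 1.

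For part 2, choose increasing powers of two $\ell_n\ge2^n$ with $\rho_{\ell_n}\le8^{-n}$. Let $\PP(\tau=\ell_n)=2^{-n}/\ell_n$ for $n\ge1$, and put the remaining mass at one. Then $\E\tau\le2$ and $\cH<\infty$. Except with probability $e^{-2^n}$, some renewal interval with index in $(4^n\ell_n,2\cdot4^n\ell_n]$ has length $\ell_n$. Apply~\eqref{eq:push} to the first such interval. Almost surely, for all large $n$, the error is at least $c4^{-n}$ at some time $u\ge\ell_n$. At that time $\rho_u\le8^{-n}$.
\end{proof}

\noindent\textbf{Example 2: Markov noise without a mixing rate.} Let $\{X^t\}$ be a stationary Markov chain on a Euclidean space. Suppose that its transition density is continuous and positive, with $p(x,y)=p(-x,-y)$. Let every scalar noise be an odd measurable function of $X^t$. The agents need not observe $X^t$.

The transition density is bounded below when $x$ and $y$ lie in the unit ball. Splitting the chain on this ball~\cite[Chapters 5 and 10]{MT}, with the uniform law as regeneration measure, gives i.i.d. cycles of finite mean length. The construction commutes with negation, so Remark~\ref{rem:models}(c) applies. Part 1 of Theorem~\ref{th:as} then gives the a.s. error $O(t^{-1/2+\gamma})$ for \emph{every} such chain, however slowly it mixes.

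\medskip
\noindent\textbf{Example 3: The critical durations.} Take Poisson bursts with $\pi_\ell$ proportional to $\PP(\tau=\ell)$, where
\[
\PP(\tau>x)\sim\frac{C}{x\,\log x\,(\log\log x)^{\kappa}} .
\]
Then $\varepsilon_k$ is of order $1/(k\log^\kappa k)$. The mean duration is finite exactly when $\kappa>1$, and $\cH$ is finite exactly when $\kappa>2$. By Corollary~\ref{cor:iff}, the parametric rate is attainable for all waveforms when $\kappa>2$, and it is not when $1<\kappa\le2$. A finite mean duration alone is therefore not sufficient.

\section{Conclusion}\label{sec:concl}

We studied distributed estimation under sensing and communication noises made of bursts with independent signs, a stationary ergodic pattern and finite mean activity. Sample-wise nonlinearities can be arbitrarily slow under such noises. Saturation at every dyadic scale brings the error exponent arbitrarily close to $1/2$, and it restores the parametric rate when the scale entropy is finite. For Poisson arrivals and worst-case waveforms, finite scale entropy is also necessary. We have not determined the exact rate when $\cH=\infty$, the smallest asymptotic covariance when $\cH<\infty$, or whether data-driven thresholds can cover all finite-entropy profiles at once.

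\section*{Appendix}
\subsection*{A. Some standard results from probability}

\emph{Bounded differences and Efron--Stein inequalities}~\cite{BLM}. Let $F$ be a function of finitely many independent uniform signs. Let $\Delta_\nu F$ be its change when sign $\nu$ is reversed, and suppose that $|\Delta_\nu F|\le d_\nu$. Then, for $x>0$,
\[
\PP(F-\E F\ge x)\le\exp\Big(-\frac{2x^2}{\sum_\nu d_\nu^2}\Big),\qquad
\operatorname{Var}F\le\frac14\sum_\nu\E(\Delta_\nu F)^2 .
\]

\noindent\emph{Azuma's inequality.} A sum of martingale differences bounded by constants $d_n$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum_nd_n^2))$.

\medskip
\noindent\emph{Central limit theorem for $1$-dependent arrays} (a special case of~\cite{Berk}). Suppose that each row of a triangular array is $1$-dependent, that the entries are centered and uniformly bounded, and that the row length $n$ tends to infinity. If the row sums $S_n$ satisfy $\operatorname{Var}(S_n)/n\to\sigma^2$, then $S_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$. The case $\sigma=0$ is Chebyshev's inequality.

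\medskip
\noindent\emph{Poisson and Gaussian identities.} Let $g$ be bounded and measurable. If $Y$ is Poisson with mean $\lambda$, then $\E[Yg(Y)]=\lambda\,\E g(Y+1)$. If $Z$ is a standard normal vector, then $\E g(Z+v)=\E[g(Z)e^{v^\top Z-\|v\|^2/2}]$. If $g$ also has bounded continuous derivatives, then $\E[Z^tg(Z)]=\E[\partial_tg(Z)]$. The Hermite polynomials are defined by $e^{sx-s^2/2}=\sum_ns^n\mathrm{He}_n(x)/n!$. For jointly Gaussian standard variables $X,X'$ with correlation $\rho$, $\E[\mathrm{He}_n(X)\mathrm{He}_{n'}(X')]$ equals $n!\,\rho^n$ if $n=n'$ and zero otherwise.

\end{document}
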